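# An exact condition for robust stabilization of scalar plants with connected uncertainty, and a convergent choice of shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust stabilization of a single-input single-output plant is an analytic interpolation problem with a forbidden region at each frequency. For general nonconvex regions that move with frequency, the available Pick tests are only sufficient, and they depend on a heuristically chosen shift. We give an exact condition. Consider a rational plant with $n$ unstable poles and none on the imaginary axis, surrounded by compact connected frequency response templates whose holes have been filled. A stabilizing controller that avoids the templates exists if and only if some neighborhood of them contains no plant with fewer than $n$ unstable poles. This covers gain, phase and delay margins, both independent and simultaneous. The proof rests on an explicit rule for the shift. For nondegenerate regions that are Hölder continuous in frequency, this rule makes repeated Nevanlinna–Pick interpolation converge from every feasible start to the global optimum of a conformal measure of robustness. The cost converges geometrically, at a rate independent of the interpolation data.

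## I. Introduction

The classical exact results on robust stabilization use the shape of the uncertainty. If the forbidden region is the same at all frequencies, one conformal map reduces the problem to Nevanlinna–Pick interpolation [9], [20]. Discs are handled by weights [10], and Glover [5] showed that the largest stabilizable ball around a plant ends at the nearest plant with fewer unstable poles. Convex rank-one uncertainty admits a convex parameterization [14] and a duality theory [4].

An uncertain delay has none of these structures. Upper and lower bounds on the achievable delay margin were given in [11] and [13]. Ringh, Karlsson and Lindquist [15] improved the lower bounds, and included gain and phase specifications, by confining the interpolant to discs centered at a frequency-dependent shift. A suitable shift makes their bound arbitrarily tight, but their rule for finding one is a heuristic. In [16] they treat more general connected uncertainty and ask for necessary and sufficient conditions for solvability.

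We address both questions for scalar plants with connected uncertainty. First, Glover's principle holds without convexity or smoothness, for controllers that stay outside the filled templates. This restriction is automatic in the margin problems and whenever no template has a hole. Second, under a Hölder condition and a nondegeneracy condition, there is an explicit shift rule with global geometric convergence.

The closest mathematical work concerns nonlinear Riemann–Hilbert problems and polynomial hulls [3], [6], [18], [19], [21], [22]. For smooth regions, that theory shows that the optimal function is unique, has constant cost on the boundary, and is certified by a winding number. Proposition 9 below is a version of these known facts, and the use of a winding number as an obstruction comes from there. Disc iterations and Newton methods are described in [7], [21], to our knowledge with only local convergence results. Our contributions are the pole-count formula for arbitrary connected templates, the shift rule with its global rate, and the uniform factorization behind both. The proofs do not use Riemann–Hilbert theory.

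Section II sets up the problem, and Section III states the exact condition. Section IV presents the factorization, and Section V the shift rule. Section VI applies the rule to stability margins, and Section VII gives an example. The longer proofs are in the appendix.

## II. Robust stabilization and frequency response templates

We identify the right half plane with the unit disc $\mathbb D$ by $z=(1-s)/(1+s)$. Frequencies, including $\infty$, become points $\zeta$ of the circle $\mathbb T$. A function is *real* if $f(\bar z)=\overline{f(z)}$. Let $\mathcal R$ be the set of real rational functions without poles on $\mathbb T$, and let $n(G)$ count the poles of $G\in\mathcal R$ in $\mathbb D$. Controllers are real, rational and proper unless stated otherwise.

Write $G=b/d$, where $d$ is the real Blaschke product of the unstable poles, and $K=X/Y$ with $X,Y$ stable and coprime. If $bX+dY$ has no zeros on $\mathbb T$, let $n(G,K)$ be its number of zeros in $\mathbb D$. These are the unstable closed-loop poles, and $K$ *stabilizes* $G$ if $n(G,K)=0$. By the argument principle,
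$$n(G,K)=n(G)+\operatorname{wind}(Y+XG).\tag{1}$$

### A. Templates

A *template set* around $P\in\mathcal R$ is a compact set $V\subset\mathbb T\times\mathbb C$, invariant under $(\zeta,v)\mapsto(\bar\zeta,\bar v)$, whose fibers $V_\zeta$ are connected and contain $P(\zeta)$. A hat denotes filling: $\hat V_\zeta$ is $V_\zeta$ together with the bounded components of its complement. A function *lies in* a subset of $\mathbb T\times\mathbb C$ if its graph over $\mathbb T$ does.

Let $V^\eta$ be the filled closed $\eta$-neighborhood of $\hat V$, in the maximum metric. A point outside a filled fiber can be joined to infinity by a path at positive distance from the set. It follows that $\hat V$ and $V^\eta$ are compact, and that $V^\eta$ decreases to $\hat V$ as $\eta\downarrow0$. Both are again template sets.

We say that $K$ *clears* $V$ if $-1/K(\zeta)\notin\hat V_\zeta$ for all $\zeta$. Equivalently, $Y(\zeta)+X(\zeta)v\ne0$ on $\hat V$. Such a controller also clears $V^\eta$ for small $\eta$.

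**Lemma 1.** *If $K$ clears $V$, then $n(G,K)-n(G)$ is the same for all $G\in\mathcal R$ lying in $\hat V$.*

*Proof.* Fix $\zeta_0$ and a bounded simply connected domain $U\supset\hat V_{\zeta_0}$ whose closure omits $-1/K(\zeta_0)$. The same $U$ serves for nearby $\zeta$. Integration inside $U$ gives a continuous logarithm
$$\int_{P(\zeta)}^{v}\frac{X(\zeta)\,dw}{Y(\zeta)+X(\zeta)w}$$
of $(Y+Xv)/(Y+XP)$. These local logarithms agree on $\hat V$, because the fibers are connected. Hence $Y+XG$ and $Y+XP$ have the same winding number, and (1) applies. ∎

### B. Gain, phase and delay margins

Fix $k\ge1$, $0\le\varphi<\pi$ and $\tau>0$. Let $\mathcal D_\tau(\omega)$ be the union (*independent* margins) or the pointwise product (*simultaneous* margins) of the sets
$$[1,k],\qquad\{e^{-i\theta}:|\theta|\le\varphi\},\qquad\{e^{-i\omega t}:0\le t\le\tau\}.$$
This set is constant for $|\omega|\ge2\pi/\tau$, which defines it at $\omega=\infty$.

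A controller *attains the margins* if it stabilizes all the corresponding perturbed plants, and the delayed loops have gain less than one at infinite frequency (cf. [15, Rem. 1]). Given the latter requirement, the Nyquist criterion says that $K$ attains the margins if and only if it stabilizes $P$ and $-1/(PK)(i\omega)\notin\mathcal D_\tau(\omega)$ for all $\omega$; see [15], [16].

The sets $\mathcal D_\tau(\omega)$ increase with $\omega\ge0$. The curve $-1/(PK)(i\omega)$, $\omega\ge\omega_0$, therefore avoids $\mathcal D_\tau(\omega_0)$, and it ends in the unbounded component of the complement. So it never enters a hole of that set. Consequently, *$K$ attains the margins if and only if it stabilizes $P$ and clears the templates $P(i\omega)\mathcal D_\tau(\omega)$.*

## III. An exact condition for robust stabilization

Let $\nu(V)$ be the least integer $\nu$ such that, for every neighborhood of $\hat V$, some $G\in\mathcal R$ with $n(G)\le\nu$ lies in that neighborhood. Clearly $\nu(V)\le n(P)$.

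**Theorem 2.** *Let $V$ be a template set around $P\in\mathcal R$. Then*
$$\min_{K\text{ clears }V}n(P,K)=n(P)-\nu(V).\tag{2}$$
*In particular, some controller stabilizes $P$ and clears $V$ if and only if $\nu(V)=n(P)$.*

*Proof.* See Appendix E. ∎

**Corollary 3.**

1. *The margins $(k,\varphi,\tau)$, independent or simultaneous, are attainable for $P\in\mathcal R$ if and only if $\nu(P\mathcal D_\tau)=n(P)$.*
2. *Let $\mathcal P\subset\mathcal R$ be compact and connected in $L_\infty$, with $n\ge1$ unstable poles in every member. Suppose that no set $V_\zeta=\{P(\zeta):P\in\mathcal P\}$ separates the plane. Then one controller stabilizes all of $\mathcal P$ if and only if*
$$\inf_{G\in\mathcal R,\ n(G)<n}\ \max_{\zeta\in\mathbb T}\ \operatorname{dist}(G(\zeta),V_\zeta)>0.\tag{3}$$

*Proof.* Part 1 follows from Section II-B. In part 2 we have $V=\hat V$. By Lemma 1, a controller stabilizes $\mathcal P$ exactly when it stabilizes one member and clears $V$. By equicontinuity, the sets $\{\operatorname{dist}(v,V_\zeta)<\epsilon\}$ form a neighborhood basis of $V$. ∎

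For discs of radius $r$ centered at $P$, the number $\nu$ counts the Hankel singular values of the unstable part of $P$ that exceed $r$ [1]. Theorem 2 then gives Glover's condition. The upper bounds in [11] come from all-pass perturbations that imitate a delay and cancel an unstable pole. Corollary 3 shows that a loss of unstable poles, in arbitrarily small neighborhoods of the filled templates, is the only obstruction.

The obstruction is not specific to linear control. Consider the loop $y=Gu$, $u=w_1-K(y+w_2)$, with $K$ any causal operator such that $K0=0$ and the loop is well posed. Its *gain* is the $L_2$ gain from $(w_1,w_2)$ to $(u,y)$. For an open set $\mathcal N\supset\hat V$, let $\mathcal P(\mathcal N)$ consist of all $G\in\mathcal R$ that lie in $\mathcal N$ and have $n(G)=n(P)$.

**Corollary 4.** *For a template set $V$ around $P\in\mathcal R$, exactly one of the following holds.*

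1. *For some $\mathcal N$, one rational controller stabilizes all of $\mathcal P(\mathcal N)$ with uniformly bounded gain.*
2. *For every $\mathcal N$ and $M$, some single plant in $\mathcal P(\mathcal N)$ admits no causal controller, even nonlinear and time-varying, with gain at most $M$.*

*Proof.* See Appendix F. ∎

For norm balls, results of this kind go back to [8].

*Remark 1.* A controller whose curve $-1/K$ passes through a hole of a template does not clear $V$. Theorem 2 makes no statement about such controllers. They do not occur in Corollary 3.

## IV. Analytic interpolation with frequency-dependent regions

Let $d$ be a real Blaschke product of degree $N\ge1$, and let $T^\circ\notin dH_\infty$ be real, rational and stable. The set of interpolants is
$$\mathcal I=\{T^\circ+dQ:\ Q\in H_\infty\text{ real}\}.$$
The standard case is $T=PK/(1+PK)$, with $T=1$ at the unstable poles and $T=0$ at the nonminimum phase zeros.

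We write the forbidden region as $\{1/e:e\in E_\zeta\}$. For the margin problems, $E=1-\mathcal D_\tau$. The family $(E_\zeta)$ is *regular*, with constants $L\ge1$ and $0<\alpha\le1$, if each $E_\zeta\subset\mathbb C$ is compact and connected and
$$0\in E_\zeta,\qquad L^{-1}\le\operatorname{diam}E_\zeta\le L,\qquad \operatorname{dist}_H(E_\zeta,E_{\zeta'})\le L|\zeta-\zeta'|^\alpha,$$
and if $E_{\bar\zeta}$ is the complex conjugate of $E_\zeta$. Here $\operatorname{dist}_H$ is the Hausdorff distance. Slits, corners and closing gaps are all allowed.

The allowed region $\Omega_\zeta=\{x:1/x\notin\hat E_\zeta\}$ is a simply connected domain containing $0$. Let $\Phi_\zeta:\Omega_\zeta\to\mathbb D$ be its Riemann map, with $\Phi_\zeta(0)=0$ and $\Phi_\zeta'(0)>0$, and let $\Psi_\zeta$ be the inverse. Put $\rho_\zeta=|\Phi_\zeta|$ on $\Omega_\zeta$ and $\rho_\zeta=1$ elsewhere. Then $g_\zeta(e)=-\log\rho_\zeta(1/e)$ is the Green function of $E_\zeta$ with pole at infinity. Define
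$$J(T)=\operatorname*{ess\,sup}_{\zeta\in\mathbb T}\rho_\zeta(T(\zeta)),\qquad J^*=\inf_{T\in\mathcal I}J(T).\tag{4}$$

**Lemma 5.** *Let $E,\tilde E$ be compact connected sets containing $0$, with diameters in $[1/L,L]$ and Hausdorff distance $\epsilon$. Then $|g-\tilde g|\le2\sqrt{L\epsilon}$, and hence $|\rho-\tilde\rho|\le2\sqrt{L\epsilon}$, everywhere.*

**Lemma 6.** *Let the family be regular and $\gamma<\gamma'<1$. There is $\delta=\delta(L,\alpha,\gamma,\gamma')>0$ such that every $f\in H_\infty$ with $J(f)\le\gamma$ satisfies $\rho_\zeta(f(z))\le\gamma'$ whenever $z\in\mathbb D$, $\zeta\in\mathbb T$ and $|z-\zeta|\le\delta$.*

*Proofs.* See Appendices A and B. ∎

By Lemma 5, $\rho_\zeta(x)$ is jointly continuous. Suppose that $T=T^\circ+dQ$ has $J(T)<\gamma'<1$. As $r\uparrow1$, the function $T^\circ(z)+d(z)Q(rz)$ is uniformly close to $T(rz)$, so by Lemma 6 its cost is eventually below $\gamma'$. We may then replace $Q(rz)$ by a Taylor polynomial. In particular,
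$$J^*<1\iff\text{some rational }T\in\mathcal I\text{ has }T(\zeta)\in\Omega_\zeta\text{ for all }\zeta.\tag{5}$$

Problem (4) is convex in the variable $u(\zeta)=\Phi_\zeta(T(\zeta))$ when $\Phi_\zeta$ does not depend on $\zeta$. In general $u$ is not analytic, and that argument fails. The next lemma shows that the failure is confined to a positive factor.

For $x,y\in\Omega_\zeta$, let
$$H_\zeta(x,y)=\log\frac{\Phi_\zeta(x)-\Phi_\zeta(y)}{x-y},$$
where the quotient means $\Phi_\zeta'(x)$ on the diagonal. The quotient is analytic and zero-free on the simply connected set $\Omega_\zeta\times\Omega_\zeta$. We take the branch that is real at $(0,0)$.

**Lemma 7.** *Let the family be regular, and let $f_1,f_2\in H_\infty$ be real with $J(f_1),J(f_2)\le\gamma<1$. Then*
$$H_\zeta(f_1(\zeta),f_2(\zeta))=h(\zeta)+r(\zeta)\quad\text{a.e.},\tag{6}$$
*where $h\in H_\infty$ is real, $r:\mathbb T\to\mathbb R$ is Hölder continuous, and $\|h\|_\infty,\|r\|_\infty\le C_0(L,\alpha,\gamma)$.*

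*Proof.* See Appendix C. ∎

Thus $\Phi_\zeta(f_1)-\Phi_\zeta(f_2)=e^re^h(f_1-f_2)$. The bound $C_0$ does not involve the smoothness of $f_1$ or $f_2$, so it cannot deteriorate during an iteration.

## V. A convergent rule for selecting the shift

**Algorithm 1 (one interpolation step).**

*Input:* $T\in\mathcal I$ with $J(T)<1$.

1. Let $W$ be the outer function with $W(0)>0$ and $|W(\zeta)|=|\Phi_\zeta(T(\zeta))/T(\zeta)|$.
2. Let $S$ minimize $\|WS\|_\infty$ over $\mathcal I$, and call the minimum $\sigma$.
3. With $a(\zeta)=\operatorname{Im}[H_\zeta(T,0)-H_\zeta(T,T)]$, set
$$O(z)=\exp\Big[\frac{i}{2\pi}\int_{\mathbb T}\frac{\zeta+z}{\zeta-z}\,a(\zeta)\,|d\zeta|\Big].$$
4. Set $T_\theta=(1-\theta O)T+\theta OS$, and choose $\theta\in\{1,\frac12,\frac14,\dots\}$ to minimize $J(T_\theta)$.

*Output:* $T^+=T_\theta\in\mathcal I$.

Step 2 is a classical interpolation problem with $N$ conditions. Its solution is unique, hence real, and
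$$WS=\sigma B,\qquad\sigma>0,\tag{7}$$
where $B$ is a Blaschke product of degree at most $N-1$ [17].

*Remark 2.* In the terminology of [15], the shift is $T_0=(1-\theta O)T$. The correction $\hat T=\theta OS$ minimizes $\|\hat TW/O\|_\infty$ subject to $T_0+\hat T\in\mathcal I$. Each step is therefore a shifted Pick problem as in [15], with a different weight. The phase of $O$ is chosen so that, to first order, the shift moves $\Phi_\zeta(T)$ radially inward at every frequency.

**Theorem 8.** *Let the family be regular and $\gamma<1$. There is $q=q(L,\alpha,\gamma)\in(0,1)$ such that every $T\in\mathcal I$ with $J(T)\le\gamma$ satisfies*
$$J(T^+)-J^*\le q\,\big(J(T)-J^*\big).\tag{8}$$
*The constant $q$ does not depend on the number of interpolation conditions, their nodes or their values.*

*Proof.* Constants $c,C>0$ depend only on $L,\alpha,\gamma$. Write $t=J(T)$ and $u=\Phi_\zeta(T)$. By Lemma 7,
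$$H_\zeta(T,0)=h_0+r_0,\qquad H_\zeta(T,T)=h_1+r_1.$$
Put $A=e^{h_0+r_0}$. Then $AT=u$ and $|A|=|W|$, so $\sigma\le t$. Since $a=\operatorname{Im}(h_0-h_1)$, we have $\log O=h_0-h_1-(h_0-h_1)(0)$. Hence
$$\Phi_\zeta'(T)\,O=\lambda A,\qquad\lambda>0,\qquad c\le\lambda,\,|A|,\,|O|\le C.\tag{9}$$

*The Pick problem detects global suboptimality.* Take any $T'\in\mathcal I$ with $J(T')\le t$. Let $u'=\Phi_\zeta(T')$ and $H_\zeta(T,T')=h_2+r_2$. The function
$$S'=T+e^{-2C_0}e^{h_2-h_0}(T'-T)\tag{10}$$
belongs to $\mathcal I$, and
$$AS'=(1-\mu)u+\mu u',\qquad\mu=e^{-2C_0+r_0-r_2}\in[e^{-4C_0},1].\tag{11}$$
Thus $\sigma\le t-e^{-4C_0}(t-J(T'))$. Taking the infimum over $T'$ gives
$$t-\sigma\ge e^{-4C_0}(t-J^*).\tag{12}$$

*A step of fixed size realizes part of this gap.* Let $v=AS$, so that $|v|\le\sigma$ and $|T_\theta-T|\le C\theta|v-u|$. For $\theta\le c$, the segment from $T(\zeta)$ to $T_\theta(\zeta)$ lies in $\{\rho_\zeta\le(1+\gamma)/2\}$, where $|\Phi_\zeta''|\le C$ (Appendix A). Taylor's formula and (9) give
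$$\Phi_\zeta(T_\theta)=(1-\theta\lambda)u+\theta\lambda v+R,\qquad|R|\le C\theta^2|v-u|^2.$$
For $m=\theta\lambda\le\frac12$ we use the identity
$$|(1-m)u+mv|^2=(1-m)|u|^2+m|v|^2-m(1-m)|v-u|^2.$$
The remainder increases the squared modulus by at most $2|R|$. For $\theta\le\theta_0(L,\alpha,\gamma)$, the last term of the identity absorbs this increase. Therefore
$$J(T_\theta)^2\le t^2-c\theta(t^2-\sigma^2),\quad\text{and so}\quad J(T_\theta)\le t-\tfrac12c\theta(t-\sigma).\tag{13}$$

The minimum in step 4 exists. Indeed, if $\sigma=t$ then $S=T$. Otherwise some step lowers $J$, while $J(T_\theta)\to t$ as $\theta\to0$. Combining (12) with (13), for a fixed dyadic $\theta\le\theta_0$, proves (8). ∎

By (12) and (13), the computable number $J(T)-\sigma$ is comparable to the true error $J(T)-J^*$.

**Proposition 9.** *Let the family be regular and $J^*<1$. Then (4) has a unique minimizer $T^*$. It is continuous on $\overline{\mathbb D}$, has at most $N-1$ zeros, and satisfies $\rho_\zeta(T^*(\zeta))=J^*>0$ for all $\zeta$. The iterates of Algorithm 1 converge to $T^*$ locally uniformly from every start with $J<1$.*

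*Proof.* See Appendix D. ∎

## VI. Maximizing the delay margin under gain and phase specifications

Let $P\in\mathcal R$ be unstable, with no zeros on the finite imaginary axis, and let $\mathcal I$ be its standard set of interpolants. Assume that $k>1$ or $\varphi>0$. Write $J_\tau$ and $J_\tau^*$ for (4) with $E=1-\mathcal D_\tau$, and let $\tau^*$ be the supremum of the attainable delay margins.

By (5) and Section II-B, $\tau$ is attainable if and only if $J_\tau^*<1$. If the controller obtained from $T$ is improper, multiply it successively by factors $1/(1+\epsilon s)$, each with sufficiently small $\epsilon$. This preserves the margins, since at high frequency the loop stays near the disc with diameter $[0,PK(\infty)]$, which is allowed.

**Algorithm 2 (increasing the delay margin).**

*Input:* a level $\gamma<1$, a delay $\tau_0>0$, and $T^{(0)}\in\mathcal I$ with $J_{\tau_0}(T^{(0)})\le\gamma$.

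For $j=0,1,\dots$:

1. Apply Algorithm 1 to $T^{(j)}$ for the delay $\tau_j$, in the coordinate $z=(1-\tau_js)/(1+\tau_js)$. Call the result $T^{(j+1)}$.
2. Let $\tau_{j+1}$ be the largest $\tau$ with $J_\tau(T^{(j+1)})\le\gamma$.

Any controller that meets the gain and phase specifications with a positive delay margin provides an input for all $\gamma$ close to one.

**Theorem 10.** *Under the assumptions of this section, the delays $\tau_j$ are attainable and nondecreasing. There is $C=C(k,\varphi,\gamma)$, independent of the plant, such that whenever $\tau\ge\tau_0$ and $J_\tau^*\le\gamma-\epsilon$ with $\epsilon>0$,*
$$\tau_j\ge\tau\quad\text{for all }j\ge C\epsilon^{-2}\log(\tau/\tau_0).$$
*Consequently, $\lim_{\gamma\uparrow1}\lim_{j\to\infty}\tau_j=\tau^*$.*

*Proof.* In the coordinate of step 1, the regions depend only on $k$ and $\varphi$. They are regular with $\alpha=1$ and some $L=L(k,\varphi)$.

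The cost $J_\tau(T)$ is nondecreasing in $\tau$. For $\tau'\ge\tau$, the sets $\mathcal D_\tau(\omega)$ and $\mathcal D_{\tau'}(\omega)$ differ only when $|\omega|<2\pi/\tau$. Their Hausdorff distance is thus at most $2\pi k(\tau'/\tau-1)$, and Lemma 5 gives
$$0\le J_{\tau'}(T)-J_\tau(T)\le2\sqrt{2\pi kL(\tau'/\tau-1)}.\tag{14}$$
Since $T=1$ at an unstable pole, $\operatorname{Re}T>1/2$ on a set of frequencies of positive measure. Hence $J_\tau(T)=1$ for large $\tau$, and step 2 is well defined. Theorem 8 gives $\tau_{j+1}\ge\tau_j$, and (5) gives attainability.

As long as $\tau_j<\tau$, Theorem 8 yields
$$J_{\tau_j}(T^{(j+1)})\le q\gamma+(1-q)(\gamma-\epsilon)=\gamma-(1-q)\epsilon.$$
By (14), $\tau_{j+1}\ge(1+c\epsilon^2)\tau_j$ with $c=(1-q)^2/(8\pi kL)$. This proves the bound. Finally, every $\tau<\tau^*$ has $J_\tau^*<\gamma$ for all $\gamma$ close to one. ∎

*Remark 3.* For $k=1$ the conformal maps are elementary. The set $\mathcal D_\tau(\omega)$ is an arc $\{e^{-i\theta}:\theta_-\le\theta\le\theta_+\}$. Put $\ell=\theta_+-\theta_-$. If $\ell\ge2\pi$, then $\Phi(x)=x/(1-x)$. Otherwise, up to a rotation that does not affect the algorithm,
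$$\Phi(x)=\frac{m(x)-1}{m(x)+e^{i\ell/2}},\qquad m(x)=\sqrt{\frac{1-(1-e^{-i\theta_-})x}{1-(1-e^{-i\theta_+})x}},\qquad m(0)=1.$$
The pure delay margin is the limit of the independent problem as $\varphi\downarrow0$, because every stabilizing controller has a positive phase margin.

## VII. An example

Let $P$ be as in Section VI, with one unstable pole $p$ and one nonminimum phase zero $z_1>p$. Take $k=1$ and independent margins. The all-pass function
$$B(s)=\frac{(p-s)(z_1+s)}{(p+s)(z_1-s)}$$
satisfies $B(i\omega)=e^{-i\vartheta(\omega)}$, where
$$\vartheta(\omega)=2\arctan\frac{\omega}{p}-2\arctan\frac{\omega}{z_1}=2\omega\int_p^{z_1}\frac{dx}{x^2+\omega^2}.$$
For $0<\varphi<\max\vartheta$, let $\omega_\varphi$ be the smallest positive solution of $\vartheta(\omega)=\varphi$. We claim that
$$\tau^*=\varphi/\omega_\varphi.$$

Suppose that $\tau\ge\varphi/\omega_\varphi$. Since $\vartheta(\omega)/\omega$ decreases, we have $0\le\vartheta(\omega)\le\max(\varphi,\omega\tau)$ for $\omega\ge0$. The stable plant $PB$ then lies in the templates. So $\nu=0$, and $\tau$ is not attainable.

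Conversely, choose $\omega_c$ slightly above $\omega_\varphi$ and set
$$PK=-\frac1{B(s)}\,\frac{s+(1+\epsilon)\omega_c}{(1+\epsilon)s+\omega_c},$$
adding roll-off as above if needed. The loop gain exceeds one exactly for $|\omega|<\omega_c$. For small $\epsilon>0$, the Nyquist curve encircles $-1$ once counterclockwise, so the loop is stable. Its phase and delay margins tend to $\vartheta(\omega_c)>\varphi$ and $\vartheta(\omega_c)/\omega_c$ as $\epsilon\downarrow0$. Letting $\omega_c\downarrow\omega_\varphi$ proves the claim.

As $\varphi\downarrow0$ we recover the value $2/p-2/z_1$ of [11]. For the first example of [15], with $p=0.1081$ and $z_1=10$, a phase margin of $\pi/3$ lowers the optimum from about $18.3$ to about $16.5$.

## VIII. Conclusions

For scalar plants with connected templates, stabilization outside the filled templates fails only when they can be approached by plants with fewer unstable poles. For regular regions, the shifted interpolation method becomes globally convergent with an explicit choice of shift and weight.

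Our bounds count exact interpolation steps. We have not analyzed quadrature errors, controller degree, or the deterioration of the rate as $\gamma\uparrow1$. Disconnected templates and multivariable plants are not covered.

## Appendix

### A. Proof of Lemma 5

We use standard facts on univalent functions [12]. The number $\Phi'(0)$ is the capacity of $E$, so it lies in $[1/(4L),L]$. The maps $\Psi$ therefore belong to a compact family of univalent functions. Consequently $|x|$, $|\Phi''(x)|$ and $|H(x,y)|$ are bounded for $x,y\in\{\rho\le\gamma\}$. For $\gamma<\gamma'<1$, the distance from $\{\rho\le\gamma\}$ to $\{\rho>\gamma'\}$ is bounded below. All these bounds depend only on $L,\gamma,\gamma'$.

For $e_0\in E$, the function $\Phi'(0)/(1/\Psi(u)-e_0)$ is univalent in $\mathbb D$ and equals $u+O(u^2)$. Koebe's growth theorem, with $e=1/\Psi(u)$, gives
$$|e-e_0|\ge\Phi'(0)\frac{(1-|u|)^2}{|u|}=4\Phi'(0)\sinh^2\frac{g(e)}2\ge\frac{g(e)^2}{4L}.$$
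Thus $g\le2\sqrt{L\epsilon}$ on $\tilde E$. Since $g$ is subharmonic, the same bound holds on the filling of $\tilde E$. Outside that filling, $g-\tilde g$ is subharmonic and bounded, so it is at most $2\sqrt{L\epsilon}$ by the maximum principle. Interchanging the two sets completes the proof. ∎

### B. Proof of Lemma 6

The functions $f$ in question are uniformly bounded, by Appendix A. Suppose that the lemma fails. Then there are regular families, functions $f_j$, and points $z_j,\zeta_j$ with $|z_j-\zeta_j|\to0$ and
$$f_j(z_j)\notin\Psi_j(\gamma'\overline{\mathbb D}),$$
where $\Psi_j$ is the map of the $j$th family at $\zeta_j$. Pass to a subsequence with $\Psi_j\to\Psi$ locally uniformly and $f_j(z_j)\to x$.

Choose $\gamma<\gamma_1<\gamma_2<\gamma'$ and let $Z=\Psi(\gamma_2\overline{\mathbb D})$. For large $j$, the set $Z$ contains $\Psi_j(\gamma_1\overline{\mathbb D})$, and a fixed neighborhood of $Z$ lies in $\Psi_j(\gamma'\mathbb D)$. Hence $x\notin Z$. By Runge's theorem, there is a polynomial $p$ with $|p|\le1$ on $Z$ and $|p(x)|>1$.

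By Lemma 5, the boundary values of $f_j$ lie in $Z$ almost everywhere on an arc of fixed length centered at $\zeta_j$. The harmonic measure of that arc at $z_j$ tends to one. The Poisson formula gives $\limsup|p(f_j(z_j))|\le1$, a contradiction. ∎

### C. Proof of Lemma 7

Put $\beta=\alpha/2$, and fix $\gamma<\gamma_1<\gamma_2<1$ depending only on $\gamma$. Take $\delta$ from Lemma 6 for the pair $\gamma,\gamma_1$. We decrease $\delta$ below as needed, in terms of $L,\alpha,\gamma$ only.

For $|\zeta-\zeta_0|\le\delta$, Lemma 5 shows that $\chi=\Phi_\zeta\circ\Psi_{\zeta_0}$ is defined on $|u|\le\gamma_2$. It also shows that $\log(\chi(u)/u)$, which is real at $0$, has real part bounded in modulus by $C|\zeta-\zeta_0|^\beta$. The Borel–Carathéodory and Cauchy inequalities give
$$|\chi'(u)-1|\le C|\zeta-\zeta_0|^\beta,\qquad|u|\le\gamma_1.$$
Now $\exp(H_\zeta-H_{\zeta_0})$ is a divided difference of $\chi$, and $H_\zeta-H_{\zeta_0}$ is real at $(0,0)$. Hence
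$$|H_\zeta(x,y)-H_{\zeta_0}(x,y)|\le C|\zeta-\zeta_0|^\beta\quad\text{for }x,y\in\{\rho_{\zeta_0}\le\gamma_1\}.\tag{15}$$

Let $F(\zeta)=H_\zeta(f_1(\zeta),f_2(\zeta))$. This function is bounded by $C$, and by symmetry its Fourier coefficients $F_j$ are real. For $|\xi|>1$, put
$$F_-(\xi)=\sum_{j\ge1}F_{-j}\xi^{-j},\qquad\text{so that}\qquad F_-'(\xi)=-\frac1{2\pi i}\oint\frac{F(\zeta)}{(\xi-\zeta)^2}\,d\zeta.$$

Fix $1<|\xi|\le2$, and let
$$\zeta_0=\xi/|\xi|,\qquad U=\mathbb D\cap\{|z-\zeta_0|<\delta\},\qquad I=\partial U\cap\mathbb T.$$
Note that $|\xi-z|\ge|\zeta_0-z|$ on $\overline{\mathbb D}$. By Lemma 6, the function $F^0(z)=H_{\zeta_0}(f_1(z),f_2(z))$ is analytic and bounded by $C$ in $U$. We split the integral into three parts.

- The integral over $\mathbb T\setminus I$ is bounded by $C\delta^{-2}$.
- By Cauchy's theorem, the integral of $F^0/(\xi-\zeta)^2$ over $I$ can be moved to $\partial U\cap\mathbb D$. It is therefore also bounded by $C\delta^{-2}$.
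- By (15), the integral of $(F-F^0)/(\xi-\zeta)^2$ over $I$ is bounded by $C\int_{\mathbb T}|\xi-\zeta|^{\beta-2}|d\zeta|\le C(|\xi|-1)^{\beta-1}$.

Thus $|F_-'(\xi)|\le C(|\xi|-1)^{\beta-1}$. Also $|F_-|\le C$ on $|\xi|=2$. By radial integration and the Hardy–Littlewood theorem [2, Thm. 5.1], $F_-$ extends to a Hölder function on $\mathbb T$ with $|F_-|\le C$.

On $\mathbb T$, both $F-F_-$ and $\overline{F_-}$ are boundary values of real $H_\infty$ functions. Take $r=F_-+\overline{F_-}$ and $h=F-r$. ∎

### D. Proof of Proposition 9

A minimizing sequence is eventually bounded, so it has a locally uniform subsequential limit $T^*\in\mathcal I$. For any $\gamma'\in(J^*,1)$, the conclusion of Lemma 6 holds along the tail of the sequence and passes to the limit. Taking radial limits gives $J(T^*)\le\gamma'$. Hence every such limit is a minimizer.

Apply Algorithm 1 to $T^*$. By (13) we have $\sigma=J^*$, and uniqueness in step 2 gives $S=T^*$. In the notation of the proof of Theorem 8, $W=\exp(h_0+r_0+i\tilde r_0)$, where $\tilde r_0$ is the conjugate function. So (7) yields
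$$\Phi_\zeta(T^*(\zeta))=J^*B(\zeta)e^{-i\tilde r_0(\zeta)}\quad\text{a.e.}$$
The right side is continuous, since the conjugate of a Hölder function is Hölder. The map $\Psi_\zeta(u)$ is jointly continuous, by the estimate for $\chi$ in Appendix C. Hence $T^*$ is continuous on $\overline{\mathbb D}$, and $\rho_\zeta(T^*)\equiv J^*=\sigma>0$. Its zeros are those of $B$.

If $T'$ is another minimizer, then (11) gives $\|WS'\|_\infty\le J^*$. Thus $S'=T^*$, and (10) gives $T'=T^*$. The iterates form a minimizing sequence by Theorem 8, so they converge to $T^*$. ∎

### E. Proof of Theorem 2

Write $n=n(P)$ and $\nu=\nu(V)$.

*Step 1: the lower bound.* If $K$ clears $V$, then it clears some $V^\eta$. Choose $G$ lying in $V^\eta$ with $n(G)\le\nu$. By Lemma 1,
$$n(P,K)=n-n(G)+n(G,K)\ge n-\nu.$$

*Step 2: reduction to interpolation.* Assume that no controller stabilizes $P$ and clears $V$. We show in Steps 2–4 that $\nu<n$. Here $n\ge1$, since otherwise $K=0$ would do.

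Write $P=b/d$, and choose real stable rational $X^\circ,Y^\circ$ with $bX^\circ+dY^\circ=1$. Define $\mathcal I$ by $T^\circ=X^\circ$ and $d$, so that $N=n$. For rational $X\in\mathcal I$, the function $Y=(1-bX)/d$ is stable, and
$$d\,(P+Y/X)=1/X.\tag{16}$$
The fiberwise affine homeomorphism $(\zeta,v)\mapsto(\zeta,d(\zeta)(P(\zeta)-v))$ takes $V$ to a template set $F$ around zero.

No rational $X\in\mathcal I$ can satisfy $1/X(\zeta)\notin\hat F_\zeta$ for all $\zeta$. Otherwise, by (16), $K=X/Y$ would stabilize $P$ and clear $V$. If $Y$ vanishes at $s=\infty$, we first replace $X$ by $X+\epsilon d$ with small $\epsilon$, which makes $K$ proper.

*Step 3: a path of regular families.* Let $\mathcal N$ be any open neighborhood of $\hat F$. Choose $\eta$ so small that $F^{3\eta}\subset\mathcal N$ and $2\eta\|X^\circ\|_\infty<1$.

By compactness, there are finitely many points $\zeta_j$ and Lipschitz functions $\chi_j:\mathbb T\to[0,1]$ with two properties. The sets $\{\chi_j=1\}$ cover $\mathbb T$. Whenever $\chi_j(\zeta)>0$, we have $|\zeta-\zeta_j|<\eta$ and $F_\zeta$ lies within $\eta$ of $F_{\zeta_j}$.

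The open $\eta$-neighborhood of $F_{\zeta_j}$ is connected. It therefore contains a piecewise linear path $p_j:[0,1]\to\mathbb C$ that starts at $0$ and passes within $\eta$ of every point of $F_{\zeta_j}$. Add the mirror images of all these data, and define
$$E_{t,\zeta}=2\eta\overline{\mathbb D}+\bigcup_jp_j\big([0,t\chi_j(\zeta)]\big),\qquad0\le t\le1.$$
These families are regular with common constants, and they are increasing and Lipschitz in $t$. Moreover,
$$E_{0,\zeta}=2\eta\overline{\mathbb D},\qquad F\subset E_1,\qquad\hat E_1\subset F^{3\eta}\subset\mathcal N.$$
Let $J^*(t)$ be the corresponding optimal value. It is continuous by Lemma 5. We have $J^*(0)<1$ by the choice of $\eta$, and $J^*(1)=1$ by Step 2 and (5).

*Step 4: a plant with fewer unstable poles.* The Green function $g_{1,\zeta}(e)$ is jointly continuous, tends to infinity uniformly as $|e|\to\infty$, and vanishes exactly on $\hat E_1$. So $\{g_1<\epsilon\}\subset\mathcal N$ for some $\epsilon>0$.

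Choose $t$ with $e^{-\epsilon}<J^*(t)<1$, and let $X$ be the minimizer in Proposition 9. It has fewer than $n$ zeros, none of them on $\mathbb T$, and
$$g_{1,\zeta}(1/X(\zeta))\le g_{t,\zeta}(1/X(\zeta))=-\log J^*(t)<\epsilon.$$
Thus $1/X$ lies in $\mathcal N$. Since $X$ is continuous on $\overline{\mathbb D}$, uniform approximation lets us replace it by a rational member of $\mathcal I$ that has the same number of zeros, none on $\mathbb T$, and whose reciprocal still lies in $\mathcal N$.

Then $G=-Y/X$ belongs to $\mathcal R$ and has $n(G)<n$. By (16), it lies in the neighborhood of $\hat V$ that corresponds to $\mathcal N$. As $\mathcal N$ was arbitrary, $\nu<n$. Together with Step 1, this proves the last assertion of the theorem.

*Step 5: equality in (2).* Choose an open neighborhood of $\hat V$ in which no $G$ with $n(G)<\nu$ lies, and choose $V^\eta$ inside it. Some $G$ with $n(G)=\nu$ lies in $V^\eta$. Thus $V^\eta$ is a template set around $G$, and $\nu(V^\eta)=n(G)$.

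By the assertion just proved, some $K$ stabilizes $G$ and clears $V^\eta$. This controller clears $V$, and Lemma 1 gives $n(P,K)=n-\nu$. ∎

### F. Proof of Corollary 4

The two statements exclude each other.

Suppose that $\nu(V)=n(P)$. By Theorem 2, some $K=X/Y$ stabilizes $P$ and clears some $V^\eta$. Let $\mathcal N$ be the interior of $V^\eta$. By Lemma 1, $K$ stabilizes $\mathcal P(\mathcal N)$. The gain is uniformly bounded, because $|Y+Xv|$ is bounded below on the compact set $V^\eta$.

Suppose instead that $\nu(V)<n(P)$. Take $G$ lying in $\mathcal N$ with $n(G)<n(P)$, and let
$$G_\epsilon(s)=G(s)+\epsilon\sum_{j=1}^{n(P)-n(G)}\frac1{s-a_j},$$
where the $a_j>0$ are distinct and lie to the right of all poles of $G$. For small $\epsilon>0$, we have $G_\epsilon\in\mathcal P(\mathcal N)$.

Let $a=\max a_j$, let $u_0$ be the indicator function of $[0,1]$, and put $c=\int_0^1e^{-at}dt$. The response $y_0=G_\epsilon u_0$ is asymptotic to $\epsilon ce^{at}$. Apply the disturbances $w_1=u_0$ and $w_2=-y_0\mathbf 1_{[0,t_0]}$. As $t_0\to\infty$,
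$$\|(w_1,w_2)\|_2\sim\epsilon ce^{at_0}/\sqrt{2a}.$$

The controller sees zero until time $t_0$. Hence $u=u_0+u_1$, with $u_1$ supported in $[t_0,\infty)$. If $u,y\in L_2$, the Laplace transform of $u$ must vanish at the pole $a$. The Cauchy–Schwarz inequality then gives $\|u_1\|_2\ge c\sqrt{2a}\,e^{at_0}$. So the gain is at least $2a/\epsilon$, which exceeds $M$ for small $\epsilon$. ∎
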